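# A Short Proof of the Descent Property of Regularized M-FOCUSS

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cotter, Rao, Engan, and Kreutz-Delgado showed that each step of the Regularized M-FOCUSS algorithm that changes the iterate lowers a regularized least squares cost. The proofs known to us rest on a quadratic upper bound for the penalty, obtained from concavity. We give a proof that needs no such bound and no auxiliary minimization problem. Expanding one square separates the change in cost into rows, and each row that moves contributes a decrease because its length is updated by a nondecreasing function. The proof covers every regularization parameter $\lambda>0$, every exponent $0<p\le2$, complex data, and iterates with zero rows. At $\lambda=0$ and at $p=0$, where the statement has to be modified, the same argument proves the modified forms.**

## I. Introduction

In neuromagnetic imaging, array processing, and related applications, several measurement vectors must be represented by one small set of dictionary columns. The FOCal Underdetermined System Solver (FOCUSS) [2], [3] and its regularized form [4] look for a sparse representation of a single vector by repeated reweighting. Cotter *et al.* [1] extended these methods to multiple measurement vectors under the name M-FOCUSS. Their main theorem [1, Theorem 1] states that the regularized algorithm is a descent method.

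The usual proof is by majorization, a technique familiar from Weiszfeld's method [5]. One shows that the new iterate is the unique minimizer of a weighted least squares problem. One then bounds the concave function $t^{p/2}$ by its tangent and combines the two facts. This is the route taken in [1], with the tangent bound quoted from [4]. Versions of it for related iterations appear in [6]–[8]. The bound can also be written as an arithmetic–geometric mean inequality in auxiliary variables [9], [10].

A second route, and the one closest to ours, multiplies the equation defining the step by the increment. Ghilli and Kunisch [11, Theorem 2.2], following Ito and Kunisch [12], use it for a smoothed $\ell_p$ penalty. A related calculation for singular flows appears in [13]. This route avoids the minimization problem but still needs the tangent bound.

Here we dispense with both. We keep the first move of the second route, which is to expand the data term about the *new* iterate. We then use a classical fact about monotone iterations: a nondecreasing map of the half-line cannot carry a point across one of its fixed points. Neither idea is new in itself, but we have not seen them combined to prove this theorem.

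Section II states the algorithm, and Section III proves the theorem for $\lambda>0$ and $0<p\le2$. Section IV treats the endpoint cases. Section V compares the proof with earlier ones, and Section VI concludes. The Appendix shows that the scalar comparison in the proof is also necessary for descent on all data.

## II. Problem Formulation

*Notation:* Let $A\in\mathbb C^{m\times n}$ and $B\in\mathbb C^{m\times L}$ be arbitrary. The $i$th rows of $n\times L$ matrices $X,Y,G$ are written $\mathbf x_i,\mathbf y_i,\mathbf g_i$. For matrices and for rows we use the real inner product $\langle U,V\rangle=\operatorname{Re}\operatorname{Tr}(V^HU)$ and the associated norm $\|\cdot\|$, which is the Frobenius or Euclidean norm.

*Algorithm:* Fix $\lambda>0$ and $0<p\le2$. Given the current iterate $X=X_k$, Regularized M-FOCUSS [1, eq. (16)] computes

$$
X_{k+1}=W^2A^H\left(AW^2A^H+\lambda I\right)^{-1}B,\qquad W^2=\operatorname{diag}\left(\|\mathbf x_i\|^{2-p}\right). \tag{1}
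$$

We take $0^0=1$, so that $W=I$ when $p=2$. The matrix being inverted is positive definite, even if $X$ has zero rows.

*Cost Function:* The regularized cost [1, eq. (19)] is

$$
C(X)=\|AX-B\|^2+\frac{2\lambda}{p}J^{(p)}(X),\qquad J^{(p)}(X)=\sum_{i=1}^n\|\mathbf x_i\|^p. \tag{2}
$$

## III. Descent Property of Regularized M-FOCUSS

*Theorem 1:* Let $\lambda>0$ and $0<p\le2$, let $X_k$ be arbitrary, and let $X_{k+1}$ be given by (1). If $X_{k+1}\ne X_k$, then $C(X_{k+1})<C(X_k)$.

*Proof:* Write $X=X_k$ and $Y=X_{k+1}$.

*Step 1 (separating the rows).* Put $Z=(AW^2A^H+\lambda I)^{-1}B$ and $G=A^HZ$. Then $Y=W^2G$ and $AY-B=-\lambda Z$. Expanding the squared norm of $AX-B=A(X-Y)-\lambda Z$ gives

$$
C(X)-C(Y)=\|A(X-Y)\|^2+2\lambda\sum_{i=1}^n\big[h_i(\mathbf x_i)-h_i(\mathbf y_i)\big], \tag{3}
$$

where $h_i(\mathbf u)=\|\mathbf u\|^p/p-\langle\mathbf u,\mathbf g_i\rangle$. It suffices to show that $h_i(\mathbf y_i)<h_i(\mathbf x_i)$ whenever $\mathbf y_i\neq\mathbf x_i$.

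*Step 2 (one row).* Fix such a row and drop the index. Let $a=\|\mathbf x\|$ and $b=\|\mathbf y\|$, so that $\mathbf y=a^{2-p}\mathbf g$. For $s\ge0$, define

$$
f(s)=s^p/p-s\|\mathbf g\|,\qquad T(s)=s^{2-p}\|\mathbf g\|.
$$

Then $h(\mathbf y)=f(b)$, and $h(\mathbf x)\ge f(a)$ by the Cauchy–Schwarz inequality. Moreover, $T$ is nondecreasing, $b=T(a)$, and

$$
f'(s)=s^{p-2}\big(s-T(s)\big),\qquad s>0. \tag{4}
$$

- If $a<b$, then $s<T(a)\le T(s)$ for $s\in(a,b)$. Thus $f'<0$ there, and $f(b)<f(a)$.
- If $a>b$, then $s>T(a)\ge T(s)$ for $s\in(b,a)$. Thus $f'>0$ there, and $f(b)<f(a)$.
- If $a=b$, then $\mathbf x$ and $\mathbf y$ are distinct vectors of the same positive length, and $\mathbf g$ is a positive multiple of $\mathbf y$. Thus $\langle\mathbf x,\mathbf g\rangle<\langle\mathbf y,\mathbf g\rangle$.

In each case, $h(\mathbf y)<h(\mathbf x)$. □

In words, each row turns toward $\mathbf g_i$, which is proportional to the correlation of its dictionary column with the new residual. Its length moves downhill on $f$. By (4), the critical points of $f$ are the positive fixed points of $T$, so the length cannot pass one and start to climb.

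## IV. The Endpoint Cases

The algorithm is stated in [1] for $\lambda\ge0$ and $p\in[0,2]$. Theorem 1 covers this range except for $\lambda=0$ and $p=0$. At these values, the statement itself has to be changed.

### A. The Noiseless Algorithm

For $\lambda=0$, the step is $X_{k+1}=W(AW)^\dagger B$ [1, eq. (15)], and $C$ is the squared residual. It need not decrease strictly. For example, with $A=[1\;\;1]$, $B=3$, and $p=2$, the exact solution $[1\;\;2]^T$ is sent to the exact solution $[3/2\;\;3/2]^T$. The quantity that decreases is $J^{(p)}$, as asserted in [1, Sec. V-C].

*Corollary 1:* Let $\lambda=0$, $0<p\le2$, and $AX_k=B$. Then $AX_{k+1}=B$. If $X_{k+1}\ne X_k$, then $J^{(p)}(X_{k+1})<J^{(p)}(X_k)$.

*Proof:* Write $X=X_k$ and $Y=X_{k+1}$. A weight vanishes only on a zero row of $X$. Hence the columns of $B=AX$ lie in the range of $AW$, and $AY=B$.

Put $Z=(AW^2A^H)^\dagger B$ and $G=A^HZ$. The identity $M^\dagger=M^H(MM^H)^\dagger$ gives $Y=W^2G$. Since $\langle X-Y,G\rangle=\langle A(X-Y),Z\rangle=0$, we have

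$$
J^{(p)}(X)-J^{(p)}(Y)=p\sum_{i=1}^n\big[h_i(\mathbf x_i)-h_i(\mathbf y_i)\big].
$$

Step 2 used only the relation $Y=W^2G$, so this sum is positive when $Y\ne X$. □

### B. The Exponent $p=0$

At $p=0$, the coefficient $2\lambda/p$ is undefined. No finite multiple of the number of nonzero rows can replace the penalty. Indeed, with $A=[1\;\;0]$ and $B=1$, the iterate $[1\;\;0]^T$ is sent to $[1/(1+\lambda)\;\;0]^T$, which has the same support and a larger residual. As for a single measurement vector [3], the appropriate penalty is logarithmic.

*Corollary 2:* Let $p=0$ and $\lambda>0$, and let $S$ index the nonzero rows of $X_k$. With $\log0=-\infty$, define

$$
C_S(U)=\|AU-B\|^2+2\lambda\sum_{i\in S}\log\|\mathbf u_i\|.
$$

If $X_{k+1}\ne X_k$, then $C_S(X_{k+1})<C_S(X_k)$.

*Proof:* Rows outside $S$ are zero in both iterates. If a row in $S$ becomes zero, then $C_S(X_{k+1})=-\infty$, whereas $C_S(X_k)$ is finite. Otherwise, repeat Steps 1 and 2 for $i\in S$, with $\log s$ in place of $s^p/p$. Equation (4) holds with $p=0$. □

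If $p=\lambda=0$ and $AX_k=B$, the same substitution in Corollary 1 shows that the sum of logarithms alone decreases whenever the iterate changes.

## V. Comparison With Earlier Proofs

Both routes described in Section I pass through the tangent bound

$$
\frac{b^p-a^p}{p}\le\frac{b^2-a^2}{2a^{2-p}},\qquad a>0,\ b\ge0, \tag{5}
$$

or an equivalent inequality. When this bound is proved directly, as in [8], its proof is itself an examination of the derivative of a scalar function. In Section III, one such examination, together with (3) and Cauchy–Schwarz, proves the whole theorem. The following parts of the earlier proofs disappear.

- *The auxiliary problem.* Majorization proofs must identify (1) with the minimizer of a surrogate cost, and they use the uniqueness of that minimizer for strictness. We read $AY-B=-\lambda Z$ directly from (1).
- *The quadratic bound.* We use neither (5) nor the second expansion of a square that [11] needs in order to apply it.
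- *Division by the weights.* The surrogate in [1] contains $W^{-1}$, which does not exist once a row vanishes and $p<2$. One must then restrict to the support, change variables, or smooth the penalty. Steps 1 and 2 never invert $W$.

The monotonicity of $T$ and the concavity of $t^{p/2}$ both express the hypothesis $p\le2$. The saving comes from using that hypothesis as a comparison of signs, without first converting it into a bound. There is one cost. The argument of [11] also gives a decrease that is quadratic in the increment. Theorem 1 does not assert such an estimate, and Step 2 as written does not supply one.

## VI. Conclusion

For $\lambda>0$ and $0<p\le2$, the strict descent of Regularized M-FOCUSS follows from one expanded square, the Cauchy–Schwarz inequality, and the sign of one derivative. The same row argument applies to the noiseless algorithm started from an exact solution, and to $p=0$ with a logarithmic penalty. These results concern the decrease of the cost only. We make no claim about the convergence of the iterates or the sparsity of their limits.

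## Appendix: Necessity of the Scalar Comparison

This appendix is not needed for Theorem 1. Let $\varphi:[0,\infty)\to\mathbb R$ and $d:[0,\infty)\to[0,\infty)$ be any functions with $d(s)>0$ for $s>0$. Use $W^2=\operatorname{diag}(d(\|\mathbf x_i\|))$ in (1), and put

$$
C_\varphi(X)=\|AX-B\|^2+2\lambda\sum_{i=1}^n\varphi(\|\mathbf x_i\|).
$$

*Proposition 1:* The inequality $C_\varphi(X_{k+1})\le C_\varphi(X_k)$ holds for all dimensions, all $A,B,X_k$, and all $\lambda>0$ if and only if

$$
\varphi(b)-\varphi(a)\le\frac{b(b-a)}{d(a)}\qquad\text{for all }a,b\ge0\text{ with }d(a)>0. \tag{6}
$$

*Proof:* Identity (3) holds for $C_\varphi$ with $h_i(\mathbf u)=\varphi(\|\mathbf u\|)-\langle\mathbf u,\mathbf g_i\rangle$. A row with zero weight is zero in both iterates. For any other row, $\mathbf g=\mathbf y/d(a)$, and Cauchy–Schwarz gives

$$
h(\mathbf x)-h(\mathbf y)\ge\Delta:=\varphi(a)-\varphi(b)+\frac{b(b-a)}{d(a)}.
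$$

Hence (6) is sufficient.

Conversely, given $a,b\ge0$ with $d(a)>0$, take $A=[1\;\;0]$, $X_k=[a\;\;0]^T$, and $B=b\,(d(a)+\lambda)/d(a)$. Then $X_{k+1}=[b\;\;0]^T$, and (3) equals $(a-b)^2+2\lambda\Delta$. If this is nonnegative for every $\lambda>0$, then $\Delta\ge0$. □

For $\varphi(s)=s^p/p$ and $d(s)=s^{2-p}$, condition (6) is the comparison $f(b)\le f(a)$ of Step 2. The tangent bound (5) asks for more, since its right side is smaller by $(b-a)^2/(2a^{2-p})$. For $p>2$ and fixed $a>0$, (6) fails when $b$ is large. The example in the proof then shows that Theorem 1 does not extend to any $p>2$.

## References

[1] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, pp. 2477–2488, 2005.

[2] I. F. Gorodnitsky and B. D. Rao, "Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm," *IEEE Trans. Signal Process.*, vol. 45, no. 3, pp. 600–616, 1997.

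[3] B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Trans. Signal Process.*, vol. 47, no. 1, pp. 187–200, 1999.

[4] B. D. Rao, K. Engan, S. F. Cotter, J. Palmer, and K. Kreutz-Delgado, "Subset selection in noise based on diversity measure minimization," *IEEE Trans. Signal Process.*, vol. 51, no. 3, pp. 760–770, 2003.

[5] A. Beck and S. Sabach, "Weiszfeld's method: Old and new results," *J. Optim. Theory Appl.*, vol. 164, pp. 1–40, 2015.

[6] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively re-weighted least squares minimization for sparse recovery," arXiv:0807.0575, 2008.

[7] K. Xie, Z. He, and A. Cichocki, "Convergence analysis of the FOCUSS algorithm," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015; see also arXiv:1202.5470.

[8] L. Wang and S. Chen, "$l_{2,p}$ matrix norm and its application in feature selection," arXiv:1303.3987, 2013.

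[9] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski, "Optimization with sparsity-inducing penalties," arXiv:1108.0775, 2011.

[10] P. D. Hoff, "Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization," arXiv:1611.00040, 2016.

[11] D. Ghilli and K. Kunisch, "On the monotone and primal-dual active set schemes for $\ell^p$-type problems, $p\in(0,1]$," arXiv:1709.06506, 2017.

[12] K. Ito and K. Kunisch, "A variational approach to sparsity optimization based on Lagrange multiplier theory," *Inverse Problems*, vol. 30, 015001, 2014.

[13] S. Bartels, L. Diening, and R. H. Nochetto, "Unconditional stability of semi-implicit discretizations of singular flows," arXiv:1712.03260, 2017.
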